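# The Median-of-Means Objective for Robust Compressed Sensing Is Exponentially Hard to Optimize

Claude

*Autonomous unpublished manuscript*

## Abstract

Jalal, Liu, Dimakis and Caramanis proved that minimizers of a median-of-means (MOM) objective recover a signal from a generative model $G:\mathbb R^k\to\mathbb R^n$ despite a constant fraction of outliers. They left open why this objective can be minimized. We show that, at the constant batch sizes of their theorem, no optimizer driven by its values and derivatives can do so efficiently in general.

For an explicit ReLU generator with one hidden layer and Gaussian measurements, outlier fraction $\epsilon$ and batch size $b$ force $\exp(\Omega(\epsilon^{2b}k/b))$ evaluations. This holds even if batches are reshuffled and each evaluation reveals the whole median batch. The exponent is optimal for $b=1$. Heavy-tailed measurements give an exponential lower bound with no outliers at all. With the best batch size, the largest outlier fraction at which polynomially many evaluations yield a minimizer close to the signal is $\Theta(\log\log k/\log k)$.

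## 1 Introduction

In compressed sensing with a generative prior, one observes $y=Ax^*+\eta$, where $x^*=G(z^*)$ for a known neural network $G$. Empirical risk minimization (ERM) over the range of $G$ succeeds with few Gaussian measurements [2], but it is sensitive to corrupted rows of $(A,y)$.

Jalal et al. [1] replace ERM by a MOM tournament [3, 4]. They split the measurements into batches of constant size and solve a min-max problem for the median difference of batch losses. For a $d$-layer ReLU network and $O(kd\log n)$ measurements, their main theorem shows that every $\tau$-approximate minimizer has squared error $O(\sigma^2+\tau)$, where $\sigma^2$ is the noise variance. A constant fraction of outliers is allowed, and the measurement vectors need only four moments.

That guarantee is statistical. The minimizer is sought by gradient descent-ascent on the median batch (Algorithm 1 of [1]), and the final objective value is proposed as a certificate of quality. Can the theorem be extended to this algorithm, or to some better optimizer of the same objective?

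We show that it cannot, even for a generator whose range lies in a subspace of dimension $2k$. The obstruction comes from the median. A minority of outliers cannot move the median far, but they can occupy it. In high dimension, two candidates chosen without knowledge of $x^*$ split the clean batches almost evenly. Batches made only of outliers then cast the deciding vote, and the optimizer never sees a clean measurement.

### 1.1 Contributions

- **(Lower bound)** For fixed $\epsilon$ and $b$, every algorithm that sees the data through the median batch needs $e^{\Omega(k)}$ calls (Theorem 5.3). Until then it sees exactly the objective of a decoy chosen by the adversary. The result covers both objectives used in [1]. For the tournament, it also holds on uncorrupted heavy-tailed data (Corollary 5.4). Algorithm 1 of [1] already fails for linear regression (Proposition 5.2).
- **(Matching upper bounds)** The exponent is optimal for $b=1$, and for every $b$ when whole batches are corrupted (Theorem 5.5). In Huber's model with fixed $b$, polynomially many calls suffice up to $\epsilon=k^{-\Theta(1/b)}$ and no further (Theorems 5.3 and 5.6).
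- **(Breakdown point)** No batch size restores the constant tolerance of the exact minimizer. The best tolerance with polynomially many calls is $\Theta(\log\log k/\log k)$ (Theorem 5.7).

### 1.2 Related work

Median-batch descent-ascent is due to Lecué and Lerasle [4]. They observed that fixed batches can produce local saddle points, and proposed reshuffling at every step as a remedy. Chinot, Lecué and Lerasle [5] note that the method has no convergence guarantee. Gradient descent on the direct MOM objective is studied in [6]. Our lower bound allows reshuffling. We know of no earlier oracle lower bound for either objective.

Worst-case hardness is known for inverting ReLU networks [7] and for general min-max optimization [8]. Those results construct a hard network or a hard function. Here the objective comes from Gaussian data and a simple generator, and polynomial-time robust regression in dimension $2k$ [9] solves the recovery problem when given all the samples.

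We borrow from Singer and Vondrák [10] and Risteski and Li [11] the idea of hiding a random direction behind concentration of measure. Their adversary may perturb the objective at every point, whereas ours supplies one repeated measurement. Placing corrupted values near the median is a known attack in distributed learning [12]. The proof of Theorem 5.5 adapts the hyperplane separation argument of one-bit compressed sensing [13].

## 2 Notation

We write $\|\cdot\|$ for the Euclidean norm and $\Phi$ for the standard normal distribution function. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line. Standard inequalities are collected in Appendix G.

## 3 Problem formulation

There are $m=Mb$ samples $(a_i,y_i)$, divided into $M$ batches of size $b$. We take $M$ odd, so that some batch attains the median. Let $\ell_j(z)$ be the average of $(y_i-\langle a_i,G(z)\rangle)^2$ over batch $j$, and put
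$$
F(z,z')=\operatorname*{median}_{j}\big(\ell_j(z)-\ell_j(z')\big),\qquad V(z)=\sup_{z'}F(z,z').
$$
The tournament estimator of [1] minimizes $V$. The direct variant minimizes $\operatorname{median}_j\ell_j(z)$.

**Assumption 1.** Clean samples are i.i.d. with $a_i\sim N(0,I_n)$ and $y_i=\langle a_i,x^*\rangle+\eta_i$. The noise is independent of $a_i$ and has an arbitrary law, possibly $\eta_i=0$.

**Definition 1 (Corruption).** In *Huber's model*, used in [1], each sample is independently replaced with probability $\epsilon$ by a draw from an arbitrary law $Q$. In the *batch model*, the partition is fixed and each batch is independently replaced in full with probability $\beta$.

In both models, $\beta\in(0,1)$ denotes the probability that a batch contains only outliers. Thus $\beta=\epsilon^b$ in Huber's model.

**Definition 2 (Median oracle).** A *tournament call* names $z,z'$ with $G(z)\ne G(z')$. A *direct call* names one point $z$. In Huber's model, each call may also name a new partition. The oracle returns the $b$ samples, without their indices, of a batch attaining the corresponding median. Ties are broken arbitrarily.

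An algorithm knows $G$, may be randomized and adaptive, and has unlimited computation between calls. The returned batch determines the value of the objective and all derivatives used by backpropagation. The model therefore contains Algorithm 1 of [1] with any step sizes, as well as momentum, Adam, extragradient steps, repeated inner maximization and restarts.

We exclude $G(z)=G(z')$ because all batches then tie. If such calls are allowed, our lower bounds persist with ties resolved in favor of outliers.

## 4 Our construction

Let $N=8k$. Define $p:\mathbb R\to\mathbb R^2$ by $p(j)=(\cos\frac{2\pi j}N,\sin\frac{2\pi j}N)$ for $j=0,\dots,N$. Interpolate linearly between these integers, and let $p$ be constant outside $[0,N]$. For any $n\ge2k$, set
$$
G_k(z)=k^{-1/2}\big(p(z_1),\dots,p(z_k),0,\dots,0\big)\in\mathbb R^n .
$$
This is a ReLU network with one hidden layer of width $k(N+1)$, so the theorem of [1] applies to it. Its range is a product of regular polygons. A *vertex* is a point $G_k(z)$ with $z\in\{1,\dots,N\}^k$. Vertices have norm one.

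**Lemma 4.1.** All $x,x'$ in the range of $G_k$ satisfy
$$
1-1/k\le\|x\|^2\le1,\qquad \big|\|x\|^2-\|x'\|^2\big|\le\|x-x'\|/k .
$$
If $x^*$ is a uniformly random vertex, then for every fixed $v$ and $t>0$,
$$
\Pr\big[|\langle v,x^*\rangle|>t\|v\|\big]\le2e^{-kt^2/2}.
$$

The adversary uses a single outlier $(a^\circ,y^\circ)$, so $Q$ is a point mass. Its loss is
$$
L(x)=(y^\circ-\langle a^\circ,x\rangle)^2 .
$$
We will take $a^\circ$ to be a small multiple of a decoy vertex $x^\flat$. Any vector supported on the last $n-2k$ coordinates may be added to $a^\circ$ without changing $L$ on the range. For large $n$, the outlier can therefore have the norm of a typical clean row.

## 5 Theoretical results

### 5.1 When outliers occupy the median

The following lemma holds for every generator. For candidates $x\ne x'$, write
$$
u=x-x',\qquad w=x+x'-2x^*,\qquad \rho=\frac{\langle u,w\rangle}{\|u\|\|w\|},\qquad \lambda=\frac{\beta^2}{64b}.
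$$
Since $\langle u,w\rangle=\|x-x^*\|^2-\|x'-x^*\|^2$, the number $\rho$ measures how decisively one candidate is closer to the signal.

**Lemma 5.1.** Fix $x^*$, a partition, and $x\neq x'$ with $w\ne0$ and $|\rho|\le\beta/(4\sqrt b)$. Let every outlier equal $(a^\circ,y^\circ)$. Suppose that either

- $L(x)=L(x')$, or
- $\|w\|\ge1$ and $|L(x)-L(x')|\le\lambda\|u\|$.

Then, with probability at least $1-2e^{-\beta^2M/8}$, every batch attaining the median loss difference contains only outliers.

This already stops descent-ascent on the simplest generator.

**Proposition 5.2.** Let $G(z)=z$, fix any $z^*\in\mathbb R^k$, and let the outliers have $a^\circ=0$. Start Algorithm 1 of [1] from independent $z,z'\sim N(0,s^2I_k)$, with any $s>0$, any step sizes, and fixed or reshuffled batches. Neither player moves during the first $T$ iterations, except with probability
$$
2e^{-\beta^2k/(32b)}+2Te^{-\beta^2M/8}.
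$$

### 5.2 Main results

For $G_k$, no choice of queries avoids the obstruction.

**Theorem 5.3.** Let $G=G_k$ and $m\ge k$, and let $x^*$ be a uniformly random vertex. Fix any vertex $x^\flat$ in advance. In either corruption model there is an outlier, independent of $x^*$, whose loss $L$ has $x^\flat$ as its unique minimizer on the range, and for which the following holds.

For every algorithm making at most $q$ calls, with probability at least
$$
1-6(q+1)\exp\!\Big(-\frac{\beta^2k}{288\,b}\Big),
$$
every call returns $b$ copies of this outlier, and the output satisfies $\|\hat x-x^*\|>1/2$.

Thus $e^{\Omega(k)}$ calls are needed for every fixed $\epsilon$ and $b$, however many measurements are available. The next result needs no adversary.

**Corollary 5.4.** Let $G=G_k$, $m\ge k$ and $\kappa\ge2$, and let $x^*$ be a uniformly random vertex. Take noiseless, uncorrupted measurements with $a_i=\sqrt\kappa\,\chi_i g_i$, where $\chi_i\sim\mathrm{Bernoulli}(1/\kappa)$ and $g_i\sim N(0,I_n)$ are independent. Any algorithm making $q$ tournament calls has error greater than $1/2$, except with probability
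$$
6(q+1)\exp\big(-16^{-b/\kappa}k/(288b)\big).
$$

These rows are isotropic and satisfy $\mathbb E\langle a,v\rangle^4=3\kappa\|v\|^4$. They meet the moment assumption of [1], whose prescribed batch size is $b=\Theta(\kappa)$. On the same data, least squares over the span of the range recovers $x^*$ exactly as soon as $2k$ rows are nonzero.

We now turn to upper bounds. They are stated without noise, a case covered by all the lower bounds above.

**Theorem 5.5.** Let $G=G_k$, $\eta=0$, $k\ge C$ and $M\ge Ck$. Suppose that each batch of a fixed partition contains an outlier with probability at most $\alpha\le c$. There is an algorithm that makes
$$
k^{C}\exp(C\alpha^2k/b)
$$
nonadaptive tournament calls and uses only the sign of $F$. For every signal in the range and all outlier values, it achieves $\|\hat x-x^*\|\le1/4$ with probability at least $1-1/k$.

In the batch model, and in Huber's model with $b=1$, we have $\alpha=\beta$. The optimal number of calls is then $\exp(\Theta(\beta^2k/b))$, up to polynomial factors. For $b=1$, polynomially many calls suffice exactly when $\epsilon=O(\sqrt{\log k/k})$.

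For larger batches in Huber's model, reshuffling forces the oracle to disclose clean rows.

**Theorem 5.6.** Let $G$ be any nonconstant ReLU network with $k$ inputs, and let $\eta=0$. Suppose that
$$
\epsilon\le1/20,\qquad \epsilon m\ge k,\qquad M(5\epsilon)^b\le1/2 .
$$
In Huber's model with outlier fraction at most $\epsilon$, there is an algorithm that recovers $x^*$ exactly from $m$ calls, with probability at least $1-2e^{-k/5}$.

For fixed $b\ge2$, the conditions hold with $\epsilon=\frac1{20}(20k)^{-1/(b-1)}$ and $M$ the least odd integer above $k/(\epsilon b)$. Theorem 5.3 rules out polynomially many calls at $\epsilon=k^{-1/(3b)}$. The threshold is therefore $k^{-\Theta(1/b)}$.

Larger batches help the optimizer, but the estimator itself breaks down once most batches contain an outlier. Balancing these two effects gives the final result.

**Theorem 5.7.** Let $G=G_k$ and $\eta=0$, with $k$ sufficiently large. Work in Huber's model, and define $V$ using any fixed partition.

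1. If $\epsilon\le\frac{\log\log k}{300\log k}$, there is a batch size for which $m=O(k\log k/\log\log k)$ measurements and $m$ calls suffice, with probability $1-e^{-\Omega(k)}$, to output $x^*$. On this event, $x^*$ is the image of every minimizer of $V$.
2. If $\epsilon\ge\frac{8\log\log k}{\log k}$, fix any $b$, any $m\ge k$, any $\tau\ge0$, and any algorithm making at most $\exp(k^{1/3})$ calls. For some signal and some $Q$, the probability that it outputs a $\tau$-approximate minimizer of $V$ whose image is within $1/2$ of $x^*$ is below $1/3$.

**Certification.** In Theorem 5.3, every tournament call reports $F(z,z')=L(G(z))-L(G(z'))$. Any method that solves this decoy game returns $x^\flat$ with value zero, and finds no challenger with positive value. The exact value $V(\hat z)$ is a valid certificate, as [1] proves. The value reached by an optimizer is not.

**Scope.** The lower bounds concern access through the median. They do not cover methods that inspect the other batches or filter gradients. The upper bounds count calls and make no claim about running time. Since $\epsilon^b$ is tiny at moderate batch sizes, Theorem 5.3 does not conflict with the experiments in [1].

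## 6 Conclusion

The constant outlier tolerance of the MOM tournament does not carry over to procedures that optimize it through the median batch. At constant batch size they need exponentially many calls, and at the best batch size they tolerate a fraction of order $\log\log k/\log k$. It remains open whether a gradient method attains this fraction.

## A Proof of Lemma 4.1

Put $h=\sin(\pi/N)$. Let $P$ be a point of the polygon, and let $d(P)\in[0,h]$ be its distance to the nearest corner. Then
$$
\|P\|^2=\cos^2(\pi/N)+(h-d(P))^2 .
$$
Hence $1-1/k\le\|P\|^2\le1$. Since $d$ is 1-Lipschitz,
$$
\big|\|P\|^2-\|P'\|^2\big|\le2h\|P-P'\|\le\|P-P'\|/k .
$$
Averaging over the $k$ blocks and applying Cauchy–Schwarz proves the first two claims.

For a uniform vertex, $\langle v,x^*\rangle$ is a sum of $k$ independent centered terms. The $l$-th is bounded in absolute value by $\|v_l\|/\sqrt k$, where $v_l\in\mathbb R^2$ is the $l$-th block of $v$. Hoeffding's inequality gives the last claim. ∎

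## B Proofs of Lemma 5.1 and Proposition 5.2

**Proof of Lemma 5.1.** A batch made only of outliers has loss difference $D^\circ=L(x)-L(x')$. Consider a batch with $J\ge1$ clean samples and loss difference $D$. Expanding the squares gives
$$
b(D-D^\circ)=\sum_{i=1}^J\langle a_i,u\rangle\, r_i-JD^\circ,\qquad r_i=\langle a_i,w\rangle-2\eta_i .
$$
Let $g_i=\langle a_i,w\rangle/\|w\|$. Then $\langle a_i,u\rangle=\|u\|(\rho g_i+\sqrt{1-\rho^2}\,h_i)$, where the $h_i$ are standard normal and independent of $(g,\eta)$. Almost surely $r\neq0$. Conditionally on $(g,\eta)$, the variable $D$ therefore has no atoms, and
$$
\Pr[D>D^\circ\mid g,\eta]=\Phi\left(\frac{\rho\langle g,r\rangle-JD^\circ/\|u\|}{\sqrt{1-\rho^2}\,\|r\|}\right).
$$
Using $|\Phi(s)-\frac12|\le\min(\frac12,|s|/\sqrt{2\pi})$ and $|\rho|\le1/4$, we obtain
$$
\big|\Pr[D>D^\circ]-\tfrac12\big|\le\frac{|\rho|\,\mathbb E\|g\|}{2}+\frac12\,\mathbb E\min\Big(1,\frac{b|D^\circ|}{\|u\|\,|r_1|}\Big).
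$$
The first term is at most $|\rho|\sqrt b/2\le\beta/8$. The second vanishes if $D^\circ=0$. Otherwise $\|w\|\ge1$, so $r_1$ has density at most $1/2$. For every $s>0$ this gives
$$
\mathbb E\min(1,s/|r_1|)\le\Pr[|r_1|\le\sqrt s]+\sqrt s\le2\sqrt s .
$$
The second term is thus at most $\sqrt{b\lambda}=\beta/8$.

We conclude that a batch with at least one clean sample lies above $D^\circ$ with probability $\frac12\pm\frac\beta4$, and almost surely does not equal it. Removing the conditioning on $J$,
$$
\max\{\Pr[D>D^\circ],\Pr[D<D^\circ]\}\le(1-\beta)\big(\tfrac12+\tfrac\beta4\big)\le\tfrac12-\tfrac\beta4. \tag{1}
$$
The batches are independent. By Hoeffding's inequality, except with probability $2e^{-\beta^2M/8}$, fewer than $M/2$ lie on each side of $D^\circ$. The median then equals $D^\circ$, and only batches made entirely of outliers attain it. ∎

**Proof of Proposition 5.2.** At initialization, $u=z-z'$ and $w=z+z'-2z^*$ are independent, and $u$ is rotationally invariant. So $\rho$ is distributed as a coordinate of a uniform unit vector, and $|\rho|\le\beta/(4\sqrt b)$ except with probability $2e^{-\beta^2k/(32b)}$.

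The function $L$ is constant. Apply Lemma 5.1 to the initial pair and each of the $T$ partitions. Outside the stated failure probability, every resulting median batch has zero gradient. By induction, the pair never moves. ∎

## C Proofs of Theorem 5.3 and Corollary 5.4

**Proof of Theorem 5.3.** Put $t=\beta/(12\sqrt b)$. We may assume $t\ge1/k$, since otherwise the probability bound is vacuous.

*Choosing the outlier.* Let $J$ be the number of clean samples in a batch, conditioned to be positive. For independent standard normal $g_i$, the function
$$
s\longmapsto\Pr\Big[\sum_{i\le J}(\sqrt2\,g_i-\eta_i)^2>Js\Big]
$$
is continuous and decreases from $1$ to $0$ on $[0,\infty)$. Choose $y^\circ>0$ so that it equals $1/2$ at $s=(y^\circ)^2$. Set
$$
\theta=\min\{y^\circ,\lambda/(4y^\circ)\},\qquad a^\circ=\theta x^\flat .
$$
On the unit ball, $L$ is $\lambda$-Lipschitz and $|L(x)-(y^\circ)^2|\le\lambda$. It is strictly decreasing in $\langle x^\flat,x\rangle$, so its unique minimizer is $x^\flat$.

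*One tournament call.* Fix a call independently of the signal and the data. By Lemma 4.1, except with probability $2e^{-kt^2/2}+2e^{-k/32}$,
$$
|\langle u,x^*\rangle|\le t\|u\|,\qquad|\langle x+x',x^*\rangle|\le1/2 .
$$
On this event $\|w\|^2\ge4-4\langle x+x',x^*\rangle\ge2$. Lemma 4.1 also gives
$$
|\langle u,w\rangle|=\big|\|x\|^2-\|x'\|^2-2\langle u,x^*\rangle\big|\le(1/k+2t)\|u\| .
$$
Hence $|\rho|\le3t=\beta/(4\sqrt b)$, and Lemma 5.1 applies. Since $M\ge k/b$, the call returns $b$ copies of the outlier except with probability
$$
\delta:=6\exp(-\beta^2k/(288b)).
$$

*One direct call.* Fix $x$ and put $e=x-x^*$. Except with probability $2e^{-kt^2/2}$ we have $|\langle x,x^*\rangle|\le t$, and hence $|\|e\|^2-2|\le3t$. A batch with $J\ge1$ clean samples has loss above $L(x)$ exactly when
$$
\sum_{i\le J}(\|e\|g_i-\eta_i)^2>JL(x),
$$
where the $g_i=\langle a_i,e\rangle/\|e\|$ are standard normal. We compare this event with the one defining $y^\circ$ in two steps.

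First replace $\|e\|$ by $\sqrt2$. With $\nu=\|e\|^2/2\in[7/8,9/8]$, the relative entropy between the two Gaussian vectors is $\frac J2(\nu-1-\log\nu)\le\frac J2(\nu-1)^2$. By Pinsker's inequality, the probability changes by at most $\sqrt b\,|\nu-1|/2\le\beta/16$.

Next replace $L(x)$ by $(y^\circ)^2$. This moves the threshold by at most $b\lambda$. The variable $\sqrt2g_1-\eta_1$ has density at most $1/2$, so its square lies in any given interval of length $b\lambda$ with probability at most $\sqrt{b\lambda}=\beta/8$.

Given that it has a clean sample, the batch thus lies above $L(x)$ with probability $\frac12\pm\frac\beta4$, and almost surely does not tie. The argument following (1) applies. This call also returns only outliers, except with probability $\delta$.

*Adaptive algorithms.* Simulate the algorithm by answering every call with $b$ copies of the outlier. The simulated calls, partitions and output depend only on its internal randomness. They are independent of $x^*$ and of the data. By a union bound, the true oracle gives the same answer to every simulated call, except with probability $q\delta$. The true run then coincides with the simulation.

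Let $v$ be a unit vector whose span contains the simulated output $\hat x$. Except with probability $2e^{-k/8}\le\delta$, we have $|\langle v,x^*\rangle|\le1/2$. Then $\|\hat x-x^*\|^2\ge1-\langle v,x^*\rangle^2\ge3/4$. ∎

**Proof of Corollary 5.4.** Divide all rows and responses by $\sqrt\kappa$, which does not change the order of the batches. The data now follow Huber's model with $\epsilon=1-1/\kappa$ and outlier $(0,0)$. Here $L\equiv0$ and $\beta=(1-1/\kappa)^b\ge4^{-b/\kappa}$. The arguments above for tournament calls and adaptive algorithms used only that $L$ is $\lambda$-Lipschitz, so they apply unchanged. ∎

## D Proof of Theorem 5.5

We may assume $\alpha\ge\sqrt{\log k/k}$, since raising $\alpha$ to this value costs only a factor $k^C$ in the number of calls. Put
$$
\rho_0=64\alpha/\sqrt b,\qquad\rho_1=\rho_0+1/\sqrt k .
$$
Because $8$ divides $N$, the range contains the cube $H=\{\pm(2k)^{-1/2}\}^{2k}$, padded with zeros. The algorithm draws $q$ independent uniform points $x\in H$ and compares $-x$ with $x$.

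A point $\tilde x$ of the range is *refuted* if, for some call, $|\langle x,\tilde x\rangle|\ge\rho_0$ and the reported sign differs from the sign of $\langle x,\tilde x\rangle$. The algorithm outputs any unrefuted point.

*The signal is not refuted.* On a clean batch, the loss at $-x$ minus the loss at $x$ is
$$
\frac4b\sum_i\langle a_i,x\rangle\langle a_i,x^*\rangle .
$$
Suppose $\langle x,x^*\rangle\ge\rho_0$; the other sign is symmetric. Since $\|x^*\|\le 1$, the correlation between the two factors is at least $\rho_0$. Conditioning on the values $\langle a_i,x^*\rangle$ shows that the sum is positive with probability at least $\mathbb E\,\Phi(\rho_0R)$, where $R^2\sim\chi^2_b$.

The Paley–Zygmund inequality gives $\Pr[R^2\ge b/4]\ge3/16$. Also $\Phi(s)\ge\frac12+\frac s3$ on $[0,1]$. Therefore
$$
\mathbb E\,\Phi(\rho_0R)\ge\tfrac12+\tfrac3{16}\cdot\tfrac{32\alpha}{3}=\tfrac12+2\alpha .
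$$
Each batch is thus clean and has the correct sign with probability at least $\frac12+\alpha$. By Hoeffding's inequality, all calls with $|\langle x,x^*\rangle|\ge\rho_0$ report the correct sign, except with probability $qe^{-2\alpha^2M}$.

*Distant points are refuted.* Fix $\tilde x$ in the range with $v=x^*-\tilde x$ of norm greater than $1/4$. Consider the event
$$
E=\{\langle x,x^*\rangle\ge\rho_1,\ \langle x,\tilde x\rangle\le-\rho_1\}.
$$
We bound its probability from below by a change of measure. Let $\mu=200(\rho_1+2/\sqrt k)$, which is at most $1$ under our hypotheses. Write $x=\zeta/\sqrt{2k}$. Let $\mathbb Q$ make the signs $\zeta_l$ independent with means $\mu\sqrt k\,v_l/2$, which is possible because every coordinate satisfies $|v_l|\le2/\sqrt k$. Then $\mathbb E_{\mathbb Q}x=\mu v/\sqrt8$.

For $k\ge32$, Lemma 4.1 gives
$$
\langle v,x^*\rangle=\tfrac12\big(\|v\|^2+\|x^*\|^2-\|\tilde x\|^2\big)\ge\tfrac1{64},
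$$
and likewise $\langle v,\tilde x\rangle\le-\frac1{64}$. Under $\mathbb Q$, the two inner products in $E$ therefore have means at least $\mu/200$ and at most $-\mu/200$, respectively. Each has variance at most $1/(2k)$. Chebyshev's inequality gives $\mathbb Q(E)\ge3/4$.

The relative entropy of $\mathbb Q$ from the uniform law is at most $\sum_l(\mathbb E_{\mathbb Q}\zeta_l)^2\le\mu^2k$. By (G.1),
$$
\Pr[E]\ge\exp\big(-\tfrac43(\mu^2k+\log2)\big)\ge p_0:=c\exp(-C\alpha^2k/b).
$$

The set of range points farther than $1/4$ from $x^*$ has a $k^{-1/2}$-net of size at most $(3\sqrt k)^{2k}$. Take $q=\lceil Ck\log k/p_0\rceil$. Except with probability $1/(2k)$, every net point has a call in its event $E$. If that call reports the correct sign, it refutes all range points within $k^{-1/2}$ of the net point.

Finally, $\alpha^2k\ge\log k$ implies $\log q\le C\alpha^2k$. So $qe^{-2\alpha^2M}\le1/(2k)$ once $M/k$ exceeds a large enough constant. Then $x^*$ is unrefuted and every distant point is refuted, with probability at least $1-1/k$. ∎

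## E Proof of Theorem 5.6

The range of $G$ lies in finitely many affine subspaces of dimension at most $k$. The differences $x-x^*$ therefore lie in finitely many linear subspaces of dimension at most $k+1$. Almost surely, every set of $k+1$ clean Gaussian rows is injective on each of these subspaces. Hence
$$
\text{no range point }x\ne x^*\text{ fits more than }k\text{ clean samples exactly.} \tag{2}
$$
Except with probability $e^{-\epsilon m/3}\le e^{-k/3}$, there are at most $2\epsilon m$ outliers. Condition on data with both properties.

The algorithm makes $m$ calls at arbitrary admissible points, each with a fresh uniform partition. It collects the distinct samples returned, and outputs a range point that fits the most of them exactly.

Suppose at most $3\epsilon m$ clean samples have been collected so far. Together with the outliers, they occupy a set $I$ of at most $5\epsilon m$ indices. In a fresh partition, the probability that some batch lies inside $I$ is at most
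$$
M(|I|/m)^b\le M(5\epsilon)^b\le1/2 .
$$
So the next call reveals a new clean sample with conditional probability at least $1/2$, whichever batch is the median.

Since $3\epsilon m\le0.15m$, comparison with a $\mathrm{Binomial}(m,1/2)$ variable shows that more than $3\epsilon m$ clean samples are collected, except with probability $e^{-m/5}$. The signal fits all of them. By (2), any other range point fits at most $k+2\epsilon m\le3\epsilon m$ collected samples. The output is therefore $x^*$. ∎

## F Proof of Theorem 5.7

**Part 1.** Take
$$
b=\Big\lceil\frac{2\log k}{\log\log k}\Big\rceil,\qquad M=100k+1,\qquad\epsilon_0=\frac1{100b}.
$$
For large $k$ we have $\epsilon\le\epsilon_0$ and $\epsilon_0m\ge k$, and also
$$
M(5\epsilon_0)^b=M(20b)^{-b}\le Mk^{-3/2}\le1/2 .
$$
Theorem 5.6, applied with $\epsilon_0$, recovers $x^*$.

On the event used in its proof, at most $2\epsilon_0m=M/50$ batches contain an outlier. The clean batches have zero loss at $z^*$, so $V(z^*)=0$. If $G(z)\ne x^*$, then by (2) at least $M-M/50-k>M/2$ batches are clean and have positive loss at $z$. Thus $V(z)\ge F(z,z^*)>0$, and every minimizer has image $x^*$.

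**Part 2.** Suppose first that $b<2/\epsilon$. The function $\epsilon^{-1}\log(1/\epsilon)$ is decreasing on $(0,1)$, so for large $k$,
$$
\beta=\epsilon^b\ge\exp\big(-2\epsilon^{-1}\log(1/\epsilon)\big)\ge k^{-1/4},\qquad b\le\log k .
$$
By Theorem 5.3, the probability of an output within $1/2$ of a random vertex $x^*$ is at most
$$
6\big(e^{k^{1/3}}+1\big)\exp\big(-\sqrt k/(288\log k)\big)=o(1).
$$
The same bound holds for some fixed vertex.

Now suppose that $b\ge2/\epsilon$. Fix a vertex $x^*$, let $x^\flat=-x^*=G(z^\flat)$, and use the outlier $(Rx^\flat,R)$ with $R>0$. A batch is free of outliers with probability at most $e^{-2}$. By Markov's inequality, more than half of the batches contain an outlier with probability at least $1-2e^{-2}>0.72$.

The outlier has zero loss at $x^\flat$. Hence $B=\max_j\ell_j(z^\flat)$ does not depend on $R$, and $V(z^\flat)\le B$. If $x=G(z)$ is within $1/2$ of $x^*$, then $\langle x^\flat,x\rangle\le0$, so each outlier has loss at least $R^2$ at $x$. When most batches contain an outlier, this gives
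$$
V(z)\ge F(z,z^\flat)\ge R^2/b-B .
$$
Choose $R$ so large that $R^2/b>2B+\tau$ with probability at least $0.99$. Then, with probability above $0.7$, no $\tau$-approximate minimizer has its image within $1/2$ of $x^*$. ∎

## G Background

We use the following standard facts.

- **Hoeffding.** If the $X_i$ are independent with ranges of length $d_i$, then $\Pr[\sum_i(X_i-\mathbb EX_i)\ge s]\le\exp(-2s^2/\sum_id_i^2)$.
- **Chernoff.** A binomial variable with mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$.
- **Spherical caps.** A coordinate of a uniform unit vector in $\mathbb R^k$ exceeds $t$ in absolute value with probability at most $2e^{-kt^2/2}$.
- **Paley–Zygmund.** If $X\ge0$ and $0<s<1$, then $\Pr[X\ge s\,\mathbb EX]\ge(1-s)^2(\mathbb EX)^2/\mathbb EX^2$.
- **Relative entropy.** For probability measures $\mathbb P,\mathbb Q$ and any event $E$, Pinsker's inequality gives $|\mathbb P(E)-\mathbb Q(E)|\le\sqrt{\mathrm{KL}(\mathbb Q\|\mathbb P)/2}$. Data processing gives
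$$
\mathbb Q(E)\log\frac1{\mathbb P(E)}\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2. \tag{G.1}
$$
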